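# Removing duplication from multi-copy quantum neural networks at near-optimal copy cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network acting on $M$ copies of a $d$-dimensional state $\rho$ outputs $\operatorname{tr}(O\rho^{\otimes M})$ for a known observable with $\|O\|\le1$. A duplication-free device holds one copy at a time and has to compensate with more runs. For every fixed $M$ and all sufficiently small errors $\epsilon$, we determine the worst-case number of runs up to logarithmic factors: it is $\epsilon^{-2}+d^{1-1/M}\epsilon^{-2/M}$. The upper bound holds for every such observable and every state, and uses three adaptive rounds. The lower bound uses mixed states and allows unlimited adaptivity. We count copies only, allowing arbitrary measurements on one copy and unrestricted classical computation. For pure amplitude-encoded inputs with one specified amplitude bounded away from zero, we show that $O(\epsilon^{-2}+\sqrt d/\epsilon)$ runs suffice for every fixed $M$.

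## 1 Introduction

Quantum neural networks (QNNs) often obtain their nonlinearity by duplication. The circuit-centric classifier [2] and quantum circuit learning [3] load several copies of the input, so that their output is a polynomial in the input state. Hou, Zhou, Li, Jin and Wang [1] proposed a duplication-free QNN (DQNN), which holds one copy and applies the nonlinearity classically. They proved its universality and compared it with the duplication-based models on polynomials of order $M$. That comparison counts qubits, gates and observables, and treats expectation values as exact. It leaves open how many runs a single-copy device needs in order to reproduce an $M$-copy network.

Any such network, whatever its circuit and ancillas, computes

$$f_O(\rho)=\operatorname{tr}(O\rho^{\otimes M}),\qquad O=O^\dagger,\quad \|O\|\le 1, \tag{1}$$

once its readout is scaled to $[-1,1]$. Classical shadows [4] estimate (1) at constant accuracy from $O(d)$ single copies. Better bounds are known for special observables:

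- Purity and inner products cost $\Theta(\sqrt d)$ copies [5, 6], and so does $\operatorname{tr}(A\rho^2)$ in the worst case [7].
- Li et al. [8] estimate $\operatorname{tr}\rho^M$ from $O(d^{1-1/M})$ copies by counting collisions. They list the general function (1) as a direction for further work.
- Liu [9] shows that the adaptive cost of $\operatorname{tr}\rho^M$ is $\Theta(d^{h/(h+1)})$, where $h=\lceil\log_2M\rceil$.

These protocols rely on the permutation structure of the observable. Separations between $M$ and $M-1$ jointly measured copies are proved in [10].

In this work we treat arbitrary $O$. We prove that the worst-case exponent is $1-1/M$ for every fixed $M$, and we also determine the dependence on the accuracy. In particular, for $M\ge4$ the hardest observables are polynomially harder than the moments.

The upper bound has two steps. First, we show that a coarse summary of classical shadows turns any prior into a subgaussian posterior. Positivity of quantum states then forces two independent posterior samples to have small overlap. Second, we show that for such a posterior, collision counts followed by the measurement of one observable give a near-optimal estimate.

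Several earlier ideas enter the proof. Simplifying a distribution by conditioning appears in [11–13], and overlap concentration under added observations appears in [14]. Our overlap inequality is modelled on Nayak's bound [15]. The collision step combines the pretty good measurement [16] with collision statistics as in [6, 8]. The lower bound uses the many-versus-one method of [5].

## 2 The protocol and its structure

A *duplication-free protocol* measures copies of $\rho$ one at a time with arbitrary POVMs and keeps only classical information. A *round* is a batch of measurements chosen from classical randomness and the outcomes of earlier rounds. This model includes the DQNN evaluated with finitely many shots.

Fix $M\ge2$. The letters $C,c$ denote positive constants that depend at most on $M$, and $\|\cdot\|_F$ is the Frobenius norm. For integers $d,T\ge2$ put

$$\ell=\ln(dT),\qquad Q=\lceil C_1\ell^6(1+d/T)\rceil,\qquad n=QT,\qquad \zeta=(dT)^{-4M-2},$$

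where $C_1$ is a sufficiently large constant. We describe the protocol for a state drawn from a known, finitely supported prior. Section 3 removes this assumption.

**Round 1: regularization.** Measure $O(T\ell)$ copies with the uniform POVM $\{d|u\rangle\langle u|\,du\}$. Compute a label $W$ as in Appendix A and discard the rest of the data. The label selects a distribution $\nu$ with the following property.

**Definition.** A finitely supported distribution $\nu$ on states is *regular* if there is a matrix $\sigma$ with $\sigma\succeq\mathbb E_\nu\rho$, $\sigma\succeq\mathbb I/d$ and $\operatorname{tr}\sigma\le5$ such that the overlap

$$\lambda(\rho,a)=\operatorname{tr}(\rho\,\Gamma a),\qquad \Gamma a:=Q^{-1}\sigma^{-1/2}a\,\sigma^{-1/2},$$

satisfies $\nu\{a:\lambda(\rho,a)>1\}\le2\zeta$ for every $\rho$ in the support of $\nu$.

Let $\mathcal H$ be the real space of Hermitian matrices with inner product $\langle X,Z\rangle=\operatorname{tr}(X\,\Gamma Z)$ and norm $|\cdot|$. Write $a^*=\langle a,\cdot\rangle$, and define the operator $J$ by $\langle X,JZ\rangle=T\operatorname{tr}(XZ)$. Since $d/Q\le T$, we have $J\succeq1$.

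The $M$ copies in (1) are called slots. For $B\subseteq[M]$, the tensor $a^B$ has $a$ in every slot of $B$. An operator defined on some slots acts as the identity on the others. With $a\sim\nu$ and $B,U$ nonempty, define

$$A_B=n\,\mathbb E_a(aa^*)^{\otimes B}+\mathbf 1_{|B|=1}J,\qquad F_U=\sum_{\emptyset\ne B\subseteq U}A_B,\qquad F_\emptyset=1. \tag{2}$$

Thus $F_U\succeq1$ for every $U$.

**Round 2: collisions.** Do the following independently for each nonempty $B\subseteq[M]$.

1. Draw $a_1,\dots,a_n$ independently from $\nu$, and set $E_i=\Gamma a_i/(2T)$.
2. If $\sum_iE_i\preceq\mathbb I$, complete the $E_i$ to a POVM. For each $l\in B$, apply it to an independent Poisson number of copies with mean $2T$, and let $N_{l,i}$ count outcome $i$. Otherwise set all $N_{l,i}=0$.
3. Form
$$K_B=\sum_{i=1}^n a_i^B\prod_{l\in B}N_{l,i}+\mathbf 1_{|B|=1}J\hat\rho .$$
Here $\hat\rho=T^{-1}\sum_{t=1}^T\big((d+1)|u_t\rangle\langle u_t|-\mathbb I\big)$ is the shadow obtained from $T$ fresh uniform measurements.

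Let $\mathcal D=(K_B)_B$ denote the resulting data.

**Round 3: readout.** Choose a Hermitian matrix $H=H(\mathcal D)$ that minimizes

$$\mathbb E_\nu\Big[\big(f_O(\rho)-\operatorname{tr}H\rho\big)^2+T^{-1}\operatorname{tr}H^2\rho\ \Big|\ \mathcal D\Big]. \tag{3}$$

This is a nonnegative quadratic function of $H$, so a minimizer exists. Take the one of least norm, and take $H=0$ on data that are impossible under $\nu$. Measure $H$ on $T$ fresh copies and output the average, clipped to $[-1,1]$.

## 3 Universality of the protocol

**Theorem 1.** *Fix $M\ge2$. For all $d,T\ge2$ and every Hermitian $O$ on $(\mathbb C^d)^{\otimes M}$ with $\|O\|\le1$, there is a three-round duplication-free protocol that uses at most $CT\ell$ copies and whose output $\hat f$ satisfies, for every state $\rho$,*

$$\mathbb E\big(\hat f-f_O(\rho)\big)^2\le \frac{C\ell^{6(M-1)}}{T}\Big(1+\frac dT\Big)^{M-1}.$$

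The proof uses two propositions, which are proved in Appendices A and B.

**Proposition 1.** *For every finitely supported prior, a finite-valued label $W$ with the following property can be computed from $CT\ell$ uniform measurements and classical randomness. There is an event $\mathcal G$, determined by $(\rho,W)$ and of probability at least $1-4/T$, such that the law $\nu_w$ of $\rho$ given $\mathcal G$ and $W=w$ is regular whenever it is defined.*

**Proposition 2.** *If $\rho$ is drawn from a regular distribution, then Rounds 2 and 3 have mean squared error at most $CQ^{M-1}/T$.*

*Proof of Theorem 1.* Given a finitely supported prior, compute $W$ and run Rounds 2 and 3 for $\nu_W$. Output $0$ if $\nu_W$ is undefined. Also stop and output $0$ if the sum of the Poisson numbers exceeds twice its mean. By Chebyshev's inequality this has probability at most $1/T$. The protocol uses at most $N=CT\ell$ copies. The squared error never exceeds $4$, so its mean under the prior is at most $CQ^{M-1}/T+20/T$.

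Now consider all three-round protocols with at most $N$ copies and output in $[-1,1]$. This class is closed under random mixtures. The risk of each member is a $4(N+M)$-Lipschitz function of $\rho$ in trace norm. Hence there is a finite set $\Theta$ of states such that, for every member, the maximal risk on $\Theta$ is within $1/T$ of the maximal risk on all states.

The risk vectors form a convex subset of $[0,4]^\Theta$, and we have bounded the optimal risk for every prior on $\Theta$. The minimax theorem gives a single protocol whose risk on all of $\Theta$ is within $1/T$ of that bound. Substituting the value of $Q$ completes the proof. ∎

## 4 Copy complexity

Let $N_M(d,\epsilon)$ be the least $N$ such that every function (1) has a duplication-free protocol that uses $N$ copies and, on every state, has error at most $\epsilon$ with probability at least $2/3$.

**Theorem 2.** *For every $M\ge2$ there is $\epsilon_M>0$ such that, for all $d\ge2$ and $0<\epsilon\le\epsilon_M$,*

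$$c\Big(\frac1{\epsilon^2}+\frac{d^{1-1/M}}{\epsilon^{2/M}\ln d}\Big)\le N_M(d,\epsilon)\le C\Big(\frac1{\epsilon^2}+\frac{d^{1-1/M}}{\epsilon^{2/M}}\Big)\ln^{6M}\frac d\epsilon .$$

*Proof.* For the upper bound, apply Theorem 1 and Markov's inequality with

$$T=\big\lceil C(\epsilon^{-2}+d^{1-1/M}\epsilon^{-2/M})\ln^{6(M-1)}(d/\epsilon)\big\rceil.$$

The lower bound is proved in Appendix C. ∎

Table 1 compares this with earlier bounds.

| Target | Copies held at once | Total copies |
|---|---|---|
| any $f_O$, direct measurement | $M$ | $O(1)$ |
| any $f_O$, shadows [4] | 1 | $O(d)$ |
| $\operatorname{tr}\rho^M$, nonadaptive [8, 9] | 1 | $\Theta(d^{1-1/M})$ |
| $\operatorname{tr}\rho^M$, adaptive [9] | 1 | $\Theta(d^{h/(h+1)})$, $h=\lceil\log_2M\rceil$ |
| worst-case $f_O$, adaptive (this work) | 1 | $\tilde\Theta(d^{1-1/M})$ |

*Table 1. Copies needed for fixed $M$ and small constant error. A tilde hides logarithmic factors.*

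For $M=2,3$ and constant error, the lower bound already follows from [5, 9], without the logarithm.

## 5 Applications

**Collective tests.** Suppose that a property of states can be tested with bounded error by a joint measurement on a fixed number $M$ of copies. The acceptance probability has the form (1), so $\tilde O(d^{1-1/M})$ single-copy measurements also test the property. Consequently, a testing problem that needs $d^{1-o(1)}$ single-copy measurements cannot be solved collectively with a bounded number of copies.

**Entanglement detection.** The partial-transpose moment $\operatorname{tr}[(\rho^{T_B})^M]$ is the expectation of the Hermitian part of a permutation unitary. Thus $\tilde O(d^{1-1/M})$ copies suffice at constant error, for every bipartition. For equal halves the bound in [8, Theorem 4] is of order $d$, and [9, Corollary 2] assumes that one subsystem has fixed dimension.

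**High precision.** For $\epsilon\le d^{-1/2}$ the upper bound is $\tilde O(\epsilon^{-2})$. In this regime, duplication improves the worst-case cost by at most logarithmic factors.

**Amplitude-encoded data.** The hard states in Theorem 2 are mixed. The encoding of classical data in [1] produces pure states, and by Eq. (2) of that paper one specified amplitude is bounded below. This amplitude serves as a phase reference and gives an upper bound whose exponent does not depend on $M$.

**Proposition 3.** *Fix $M$ and $\alpha>0$. Suppose that $\rho=|x\rangle\langle x|$ with $|\langle0|x\rangle|\ge\alpha$. Then $O(\epsilon^{-2}+\sqrt d/\epsilon)$ uniform measurements estimate any given $f_O(\rho)$ to error $\epsilon\le 1$ with probability at least $2/3$.*

*Proof.* Put $y=\rho|0\rangle$. Then

$$f_O(\rho)=\frac{\langle y^{\otimes M}|O|y^{\otimes M}\rangle}{\langle0|y\rangle^M},\qquad \langle0|y\rangle\ge\alpha^2.$$

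By Lemma 1 below, $\hat\rho|0\rangle$ is an unbiased estimate of $y$ with error covariance at most $(C/T)\mathbb I$. This gives the denominator to mean squared error $C/T$ after clipping.

In the numerator, use an independent estimate for each of the $2M$ factors and expand. A term with $j$ errors among the bras and $k$ errors among the kets involves a $d^j\times d^k$ matrix of operator norm at most $1$. Its second moment is therefore at most $(C/T)^{j+k}d^{\min(j,k)}$. For $T\ge\sqrt d$, the terms with $j+k\ge1$ contribute at most $C(1/T+d/T^2)$. Taking $T$ to be a large multiple of $\epsilon^{-2}+\sqrt d/\epsilon$ proves the claim. ∎

## 6 Conclusion

For fixed $M$, every $M$-copy network with bounded readout can be evaluated one copy at a time with $\tilde O(\epsilon^{-2}+d^{1-1/M}\epsilon^{-2/M})$ runs. For small $\epsilon$, this is optimal in the worst case up to logarithms. Three rounds achieve what unlimited adaptivity can achieve in this sense.

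The protocol comes from a minimax argument, and we give no bound on its gate count or classical running time. It remains open to remove the logarithms, to track the dependence on growing $M$, and to treat devices that hold between $2$ and $M-1$ copies.

## A The proof of Proposition 1

We begin with a standard bound for shadows.

**Lemma 1.** *There is an absolute constant $c_0$ such that the shadow from $T$ copies satisfies*

$$\ln\mathbb E\,e^{\operatorname{tr}h(\hat\rho-\rho)}\le c_0\|h\|_F^2/T$$

*for all Hermitian $h$ with $\|h\|_F\le T/c_0$. In particular, $\mathbb E[\operatorname{tr}h(\hat\rho-\rho)]^2\le2c_0\|h\|_F^2/T$ for all Hermitian $h$.*

*Proof.* The shadow is unbiased and has trace one, so we may take $h$ traceless. Let $\xi=(d+1)\langle u|h|u\rangle$. The Haar average of $\langle u|h|u\rangle^k$ is a sum over $k!$ permutations of products of traces of powers of $h$, divided by $d(d+1)\cdots(d+k-1)$. Each product has modulus at most $\|h\|_F^k$. Hence $|\mathbb E_{\rm Haar}\xi^k|\le2\,k!\,\|h\|_F^k$.

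The outcome density $d\langle u|\rho|u\rangle$ has Haar second moment at most $2$. Cauchy–Schwarz gives

$$\mathbb E|\xi|^p\le2\sqrt{(2p)!}\,\|h\|_F^p\le2\,p!\,(2\|h\|_F)^p.$$

This is Bernstein's moment condition, and the claim follows by independence of the $T$ outcomes. ∎

The next lemma makes the posterior subgaussian.

**Lemma 2.** *Let $\mu$ be a finitely supported prior. From $CT\ell$ uniform measurements one can compute a finite-valued label $W$, with posteriors $\mu_w$ and posterior means $m_w$, for which the following holds. There are a number $\beta\le C\ell^2/T$ and sets $G_w$ with $\Pr(\rho\notin G_W)\le1/T$ such that*

$$\mu_w\{\rho\in G_w:\operatorname{tr}h(\rho-m_w)\ge t\}\le e^{2-t^2/\beta} \tag{4}$$

*for all $t\ge0$ and all Hermitian $h$ with $\|h\|_F=1$.*

*Proof.* Let $\nu$ be a finitely supported prior with mean $m$. For a finite-valued $W$ jointly distributed with $\rho\sim\nu$, put

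$$g(W)=\mathbb E\big\|\mathbb E[\rho|W]-m\big\|_F^2,\qquad \Phi_\beta(\nu)=\max_W\{g(W)-\beta\,\mathsf I(\rho;W)\}\in[0,1],$$

where $\mathsf I$ is mutual information. The objective is the average of a continuous function of the posterior, so the maximum is attained by Carathéodory's theorem. Fix an optimal channel from $\rho$ to $W$, with values $g^*$ and $\mathsf I^*$. Then $\beta\mathsf I^*\le g^*$.

We cannot apply this channel to the unknown state. Instead we take a shadow $\hat\rho$, sample $\rho'$ from the posterior given $\hat\rho$, and apply the channel to $\rho'$. Call the result $W$. Since $\rho'\sim\nu$ and $W$ depends on the other variables only through $\rho'$, we have $\mathsf I(\rho,\rho';W)=\mathsf I^*$.

Put $h(W)=\mathbb E[\rho'|W]-m$ and $\Delta=\rho'-\rho$. Then $\|h(W)\|_F\le\sqrt2$ and $\mathbb E\|h(W)\|_F^2=g^*$. Assume $\beta T\ge8c_0^2$ and let $s=\sqrt{T/\beta}$. The pairs $(\rho',\hat\rho)$ and $(\rho,\hat\rho)$ have the same law. So Lemma 1 and Cauchy–Schwarz give

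$$\ln\mathbb Ee^{s\operatorname{tr}h\Delta}\le4c_0\|h\|_F^2/\beta\qquad\text{for each fixed }h\text{ with }\|h\|_F\le\sqrt2 .$$

Apply the Donsker–Varadhan inequality to the law of $\Delta$ given each value of $W$, and average. This yields

$$s\,\mathbb E\operatorname{tr}h(W)\Delta\le\mathsf I^*+4c_0g^*/\beta\le(1+4c_0)g^*/\beta .$$

With $c_1=2+8c_0$, the gain of $W$ for the true state therefore satisfies

$$g(W)\ge2\,\mathbb E\operatorname{tr}h(W)(\rho-m)-g^*=g^*-2\,\mathbb E\operatorname{tr}h(W)\Delta\ge\Big(1-\frac{c_1}{\sqrt{\beta T}}\Big)g^*.$$

For the analysis only, refine $W$ by an optimal channel for each posterior $\nu_w$. Orthogonality of conditional expectations and the chain rule give

$$g(W)-\beta\,\mathsf I(\rho;W)+\mathbb E\Phi_\beta(\nu_W)\le\Phi_\beta(\nu)=g^*-\beta\mathsf I^*.$$

As $\mathsf I(\rho;W)\le\mathsf I^*$, we obtain

$$\mathbb E\Phi_\beta(\nu_W)\le c_1g^*/\sqrt{\beta T}. \tag{5}$$

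Perform this step $k_0=\lceil2\log_2T\rceil$ times. Step $k$ uses fresh copies, the posterior $\nu$ given the earlier labels, and $\beta_k=4c_1^2k_0k/T$. All steps use the same POVM, so they form one round. With $\beta_0=0$, the optimizer of step $k$ satisfies

$$\Phi_{\beta_{k-1}}(\nu)\ge g^*-\beta_{k-1}\mathsf I^*\ge g^*/k.$$

Hence (5) gives $\mathbb E\Phi_{\beta_k}(\nu_W)\le\frac12\Phi_{\beta_{k-1}}(\nu)$. From now on let $W$ be the list of all labels and let $\beta=\beta_{k_0}\ge1/T$. Then $\mathbb E\Phi_\beta(\mu_W)\le T^{-2}$.

Fix $w$. Call a nonempty subset $S$ of the support of $\mu_w$ *bad* if its conditional mean $m_S$ satisfies

$$\|m_S-m_w\|_F^2>\beta\big(2-\ln\mu_w(S)\big).$$

Take a maximal disjoint family of bad sets $S_i$, and let $G_w$ be the rest of the support. The partition into the $S_i$ and $G_w$ has entropy at most $-\sum_i\mu_w(S_i)\ln\mu_w(S_i)+\mu_w(G_w^c)$. Using this partition in the definition of $\Phi_\beta$ gives $\Phi_\beta(\mu_w)\ge\beta\mu_w(G_w^c)$. Thus $\Pr(\rho\notin G_W)\le1/T$.

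By maximality, no subset of $G_w$ is bad. If the set in (4) is nonempty, its mean is at distance at least $t$ from $m_w$. This proves (4). ∎

Independent subgaussian vectors can have inner products that grow polynomially with the dimension. For positive matrices of polynomially bounded trace this cannot happen. Below, $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

**Lemma 3.** *Let $P\succeq0$ be a random $d\times d$ matrix with $\operatorname{tr}P\le d$. Suppose that $\|\operatorname{tr}hP\|_{\psi_2}\le\kappa\|h\|_F$ for all Hermitian $h$, where $\kappa\ge1$. If $P'$ is an independent copy, then for every integer $p\ge1$,*

$$\mathbb E(\operatorname{tr}PP')^p\le(C\kappa^2p^2\ln^2d)^p .$$

*Proof.* Let $P_i$ be the coordinates of $P$ in a Frobenius-orthonormal Hermitian basis. We use Talagrand's comparison theorem [17, Section 8.6]: for a bounded set $\mathcal A$ and independent standard Gaussians $g_i$, with probability at least $1-2e^{-u^2}$,

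$$\sup_{z\in\mathcal A}\Big|\sum_i P_iz_i\Big|\le C\kappa\Big(\mathbb E\sup_{z\in\mathcal A}\Big|\sum_i g_iz_i\Big|+u\sup_{z\in\mathcal A}\|z\|_2\Big).$$

Let $U_i$ be Hermitian matrices of size at most $D$, where $D\ge2$, with $\sum_iU_i^2\preceq\mathbb I$. Then $\mathbb E\|\sum_ig_iU_i\|\le\sqrt{2\ln2D}$ [18]. Taking $\mathcal A=\{(\langle\psi|U_i|\psi\rangle)_i:\|\psi\|=1\}$, which has radius at most $1$, gives

$$\Pr\Big(\Big\|\sum_iP_iU_i\Big\|>C\kappa\big(\sqrt{\ln D}+u\big)\Big)\le2e^{-u^2}. \tag{6}$$

Write $x_j=\mathbb E(\operatorname{tr}PP')^j$. We have $x_1=\|\mathbb EP\|_F^2\le C\kappa^2$. Fix $j\ge1$ and put $D=d^j$, $\Sigma=P^{\otimes j}$ and $\omega=\mathbb E\Sigma$. Then $x_j=\operatorname{tr}\omega^2$ and $\operatorname{tr}\Sigma\le D$.

Split the spectrum of $\omega$ into $[0,D^{-2}]$ and intervals $(b/2,b]$ above it. This gives $k\le C\ln D$ spectral projectors $\Pi_\alpha$. Put $\Sigma_\alpha=\Pi_\alpha\Sigma\Pi_\alpha$ and $\omega_\alpha=\mathbb E\Sigma_\alpha$. The pinching inequality $\Sigma\preceq k\sum_\alpha\Sigma_\alpha$ and the positivity of $\operatorname{tr}PP'$ give

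$$x_{j+1}\le k\sum_\alpha y_\alpha,\qquad y_\alpha:=\mathbb E\big[\operatorname{tr}(PP')\operatorname{tr}(\Sigma_\alpha\Sigma'_\alpha)\big].$$

The lowest block has $y_\alpha\le d^2\cdot D\cdot D^{-4}\le1$.

For a block $(b/2,b]$, work on the range of $\Pi_\alpha$ and put $S_i=\mathbb E[P_i\Sigma_\alpha]$. Then

$$y_\alpha=\sum_i\operatorname{tr}S_i^2=\mathbb E\operatorname{tr}\Big(\Sigma_\alpha\sum_iP_iS_i\Big).$$

For $t>0$ set $R=(\sum_iS_i^2+t^2\mathbb I)^{1/2}$ and $U_i=tR^{-1}S_iR^{-1}$. Since $t^2R^{-2}\preceq\mathbb I$, we have $\sum_iU_i^2\preceq\mathbb I$. Let $\Lambda=\|\sum_iP_iU_i\|$ and $\xi=\operatorname{tr}(\Sigma_\alpha R^2)$. Then $\sum_iP_iS_i\preceq\Lambda R^2/t$, so $y_\alpha\le\mathbb E[\Lambda\xi]/t$.

Moreover, $0\le\xi\le D\operatorname{tr}R^2\le2D^3\,\mathbb E\xi$. Integrating (6) therefore gives $\mathbb E[\Lambda\xi]\le\Lambda_0\mathbb E\xi$, where $\Lambda_0=C\kappa\sqrt{\ln D}$ does not depend on $t$. Hence

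$$y_\alpha\le\frac{\Lambda_0}{t}\big(b\,y_\alpha+t^2\operatorname{tr}\omega_\alpha\big).$$

The choice $t=2\Lambda_0b$ gives $y_\alpha\le4\Lambda_0^2b\operatorname{tr}\omega_\alpha\le8\Lambda_0^2\operatorname{tr}\omega_\alpha^2$. Summing over the blocks,

$$x_{j+1}\le Cj\ln d\,\big(1+\kappa^2j\ln d\cdot x_j\big),$$

and the lemma follows by induction. ∎

*Proof of Proposition 1.* Take $W$ from Lemma 2. Discard the labels with $\mu_w(G_w)<1/2$, which have total probability at most $2/T$. For each remaining label put $\nu_0=\mu_w(\cdot\,|G_w)$ and $\sigma=4m_w+\mathbb I/d$. For $\rho\sim\nu_0$ let $P=\sigma^{-1/4}\rho\,\sigma^{-1/4}$. We have

$$\operatorname{tr}P\le\sqrt d,\qquad\|\sigma^{-1/4}m_w\sigma^{-1/4}\|_F\le1,\qquad\|\sigma^{-1/4}h\sigma^{-1/4}\|_F\le\sqrt d\,\|h\|_F .$$

By (4), Lemma 3 applies with $\kappa^2\le C\ell^2(1+d/T)$. Take $p=\lceil2\ln(1/\zeta)\rceil$. If $C_1$ is large enough, Markov's inequality gives

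$$(\nu_0\otimes\nu_0)(\lambda>1)=\Pr(\operatorname{tr}PP'>Q)\le\zeta^2.$$

So the set $G'_w$ of those $\rho\in G_w$ with $\nu_0\{a:\lambda(\rho,a)>1\}\le\zeta$ has $\nu_0$-measure at least $1-\zeta$. The distribution $\nu_w=\nu_0(\cdot\,|G'_w)$ satisfies $\nu_w\le2\nu_0\le4\mu_w$, so it is regular with this $\sigma$.

Let $\mathcal G$ be the event that the label is kept and $\rho\in G'_W$. It fails with probability at most $3/T+\zeta\le4/T$. ∎

## B The proof of Proposition 2

Let $\nu$ be regular, let $a\sim\nu$, and write $\lambda=\lambda(\rho,a)$. The definitions give

$$0\preceq\Gamma a\preceq(d/Q)\mathbb I\preceq T\,\mathbb I,\qquad\mathbb E\,\Gamma a\preceq\mathbb I/Q,\qquad0\le\lambda\le T,\qquad|a|^2\le T.$$

Since $n\le C(dT)^2$, regularity implies that for every $\rho$ in the support,

$$n(1+T)^{4M}\,\nu\{a:\lambda>1\}\le C. \tag{7}$$

Whenever we split an average according to whether $\lambda\le1$, we bound the part with $\lambda>1$ by (7).

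For a random vector $X$ and a positive operator $A$, write $X\prec A$ if

$$\mathbb E[\langle X,Z\rangle^2\,|\,\rho]\le C\langle Z,AZ\rangle$$

for all $Z$ and all $\rho$ in the support. This relation is preserved under sums of boundedly many vectors. It is multiplicative under tensor products of vectors that are independent given $\rho$.

### B.1 Collision estimates

**Lemma 4.** $K_B-A_B\rho^B\prec A_B+1$.

*Proof.* Let $j=|B|$ and $A'_B=n\mathbb E(aa^*)^{\otimes B}$. We have $0\preceq E_i\preceq\frac d{2n}\mathbb I$ and $\mathbb E\sum_iE_i\preceq\frac12\mathbb I$. By the matrix Chernoff bound [18], the condition $\sum_iE_i\preceq\mathbb I$ fails with probability at most $d(e/4)^{n/d}$. This is at most $\zeta$, because $n/d\ge C_1\ell$.

When the condition holds, the counts $N_{l,i}$ are independent Poisson variables with means $\lambda(\rho,a_i)$. Consider the ideal experiment in which they have this law for every list. In it, $\sum_ia_i^B\prod_lN_{l,i}$ is a sum of $n$ i.i.d. terms with total mean $A'_B\rho^B$. Its variance in direction $Z$ is at most

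$$n\,\mathbb E\big[(\lambda+\lambda^2)^j\langle a^B,Z\rangle^2\big]\le2^j\langle Z,A'_BZ\rangle+C|Z|^2 .$$

Replacing the sum by zero on failure adds at most $\zeta n^2T^{3j}|Z|^2\le C|Z|^2$ to the mean squared error. Finally, Lemma 1 gives $J(\hat\rho-\rho)\prec J$, which covers the extra term when $j=1$. ∎

Define estimates $Y_U$ of $\rho^U$, which are functions of $\mathcal D$, by

$$Y_\emptyset=1,\qquad Y_U=F_U^{-1}\sum_{\emptyset\ne B\subseteq U}K_B\otimes Y_{U\setminus B}. \tag{8}$$

Define their error components $\eta_U$ recursively by

$$Y_U=\sum_{V\subseteq U}\eta_V\otimes\rho^{U\setminus V}. \tag{9}$$

**Lemma 5.** $\eta_U\prec F_U^{-1}$ *for every* $U\subseteq[M]$.

*Proof.* Multiply (8) by $F_U$ and substitute (9) on both sides. Group each term $A_B(\eta_{V'}\otimes\rho^{U\setminus V'})$ according to $V=V'\cup B$, and put $B'=B\setminus V'$. This gives $\sum_{\emptyset\ne V\subseteq U}\gamma_V\otimes\rho^{U\setminus V}=0$, where

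$$\gamma_V=\sum_{\emptyset\ne B\subseteq V}\Big[\sum_{B'\subseteq B}A_B(\eta_{V\setminus B'}\otimes\rho^{B'})-K_B\otimes\eta_{V\setminus B}\Big].$$

This holds for every nonempty $U$, so every $\gamma_U$ vanishes by induction. That is,

$$F_U\eta_U=\sum_{\emptyset\ne B\subseteq U}\Big[(K_B-A_B\rho^B)\otimes\eta_{U\setminus B}-\sum_{\emptyset\ne B'\subsetneq B}A_B(\eta_{U\setminus B'}\otimes\rho^{B'})\Big].$$

We argue by induction on $|U|$, starting from $\eta_\emptyset=1$. It suffices to show that each term on the right is $\prec F_U$.

In a term of the first kind, the two factors are independent given $\rho$. Lemma 4 and the induction hypothesis show that the term is $\prec A_B+1\preceq2F_U$.

In a term of the second kind, $|B|\ge2$. Fix $Z$ and put $Z_a=(a^*)^{\otimes B}Z$. Then

$$\langle Z,A_B(\eta_{U\setminus B'}\otimes\rho^{B'})\rangle=\langle Z',\eta_{U\setminus B'}\rangle,\qquad Z'=n\,\mathbb E_a\big[\lambda^{|B'|}a^{B\setminus B'}\otimes Z_a\big].$$

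For every $X$, Cauchy–Schwarz and (7) give

$$\langle Z',X\rangle^2\le n\,\mathbb E_a\big[\lambda^{2|B'|}|Z_a|^2\big]\,\langle X,A_{B\setminus B'}X\rangle\le C\langle Z,F_UZ\rangle\langle X,F_{U\setminus B'}X\rangle .$$

Thus $\langle Z',F_{U\setminus B'}^{-1}Z'\rangle\le C\langle Z,F_UZ\rangle$. The induction hypothesis for $\eta_{U\setminus B'}$ now shows that the term is $\prec F_U$. ∎

### B.2 The readout

Let $H$ minimize (3), and put

$$r=f_O(\rho)-\operatorname{tr}H\rho,\qquad\delta=\frac{H\rho+\rho H}{2T},\qquad\Xi=\frac{H\rho^{1/2}}{\sqrt T},\qquad\mathcal R=\mathbb E\big[r^2+\|\Xi\|_F^2\big].$$

The mean squared error of Round 3 is at most $\mathcal R$, and comparison with $H=0$ gives $\mathcal R\le1$. Stationarity of (3) gives the first identity below. Taking its trace against $H$ gives the second:

$$\mathbb E[r\rho-\delta\,|\,\mathcal D]=0,\qquad\mathbb E[rf_O(\rho)]=\mathcal R. \tag{10}$$

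Write $\delta_k$ for $\delta$ placed in slot $k$. For nonempty $S\subseteq[M]$ define

$$v_S=\mathbb E\Big[r\rho^S\otimes\eta_{S^c}-\sum_{k\in S}\delta_k\otimes\rho^{S\setminus k}\otimes\eta_{S^c}+\sum_{k\notin S}\rho^S\otimes\delta_k\otimes\eta_{S^c\setminus k}\Big]. \tag{11}$$

Sum (11) over all $S$ that contain a given slot $i$. For $k\ne i$, the term containing $\delta_k$ from a set $S\ni k$ cancels the one from $S\setminus k$. By (9) and (10),

$$\sum_{S\ni i}v_S=\mathbb E\big[(r\rho-\delta)_i\otimes Y_{[M]\setminus i}\big]=0. \tag{12}$$

We will bound $v_{[M]}$ by combining (12) with the following approximate orthogonality.

**Lemma 6.** *If neither of $S,S'$ contains the other, then $|\langle v_S,v_{S'}\rangle|\le C\mathcal R/n$.*

*Proof.* Let $\mathcal M$ be the real Euclidean space of complex $d\times d$ matrices with the Frobenius norm. Define $\tau_\rho:\mathcal M\to\mathcal H$ by

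$$\tau_\rho X=\frac{X\rho^{1/2}+\rho^{1/2}X^\dagger}{2\sqrt T}.$$

Then $\delta=\tau_\rho\Xi$, and

$$\|\tau_\rho X\|_F\le\|\tau_\rho X\|_1\le\|X\|_F/\sqrt T,\qquad\|\tau_\rho^*Z\|_F^2=T^{-1}\operatorname{tr}[(\Gamma Z)^2\rho].$$

We need four consequences.

- **(a)** $\tau_\rho^*J\tau_\rho\preceq1$. In particular $\|\tau_\rho\|\le1$.
- **(b)** $\|\tau_\rho^*a\|_F^2\le\lambda$, because $(\Gamma a)^2\preceq T\,\Gamma a$.
- **(c)** $n\mathbb E_a\tau_a\tau_a^*\preceq J$, because $\mathbb Ea\preceq\sigma$ and $Q\operatorname{tr}[(\Gamma Z)^2\sigma]=Q^{-1}\operatorname{tr}(Z\sigma^{-1}Z)\le T\|Z\|_F^2$.
- **(d)** $n\mathbb E_a\langle a,\tau_\rho X\rangle^2\le C\|X\|_F^2$. Indeed, Cauchy–Schwarz gives $\langle a,\tau_\rho X\rangle^2\le T^{-1}\lambda\operatorname{tr}[(\Gamma a)XX^\dagger]$. Now use $\mathbb E\Gamma a\preceq\mathbb I/Q$ and (7).

For $k\notin U$, with $\tau_\rho$ acting in slot $k$, these imply

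$$\tau_\rho^*F_{U\cup k}\tau_\rho\preceq CF_U. \tag{13}$$

To see this, consider each summand $A_B$ of $F_{U\cup k}$. If $k\notin B$, use (a). If $B=\{k\}$, use (a) and (d). Otherwise (b) and (7) give

$$\tau_\rho^*A_B\tau_\rho\preceq n\mathbb E_a\big[\lambda\,(aa^*)^{\otimes B\setminus k}\big]\preceq A_{B\setminus k}+C.$$

Next define $\phi_\rho:\mathbb R\oplus\mathcal M\to\mathcal H$ by $\phi_\rho(t,X)=t\rho+\tau_\rho X$. It satisfies

$$\|\phi_a^*\phi_\rho\|\le1+\lambda,\qquad\|\phi_a\|^2\le1+T,\qquad n\,\mathbb E_a(\phi_a\phi_a^*)^{\otimes B}\preceq F_B\quad(B\ne\emptyset). \tag{14}$$

The first bound holds because the four blocks of $\phi_a^*\phi_\rho$ have norms at most $\lambda,\sqrt\lambda,\sqrt\lambda,1$. The second is the case $\rho=a$. For the third, expand $\phi_a\phi_a^*=aa^*+\tau_a\tau_a^*$. In each term that contains a factor $aa^*$, bound all factors $\tau_a\tau_a^*$ by $1$. In the remaining term, do so for all factors but one and use (c).

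We claim that there are vectors $G_S(\rho)\in(\mathbb R\oplus\mathcal M)^{\otimes S}\otimes\mathcal H^{\otimes S^c}$ with

$$v_S=\mathbb E_\rho\big[\phi_\rho^{\otimes S}G_S(\rho)\big],\qquad\mathbb E_\rho\langle G_S,F_{S^c}G_S\rangle\le C\mathcal R. \tag{15}$$

For a real random variable $\xi$ and $G=\mathbb E[\xi\eta_U|\rho]$, Lemma 5 gives

$$\langle G,F_UG\rangle=\mathbb E\big[\xi\langle\eta_U,F_UG\rangle\,\big|\,\rho\big]\le\big(C\,\mathbb E[\xi^2|\rho]\,\langle G,F_UG\rangle\big)^{1/2}.$$

So $\langle G,F_UG\rangle\le C\mathbb E[\xi^2|\rho]$. Summing over coordinates gives the same bound for $G=\mathbb E[\xi\otimes\eta_U|\rho]$ with vector-valued $\xi$. Apply this to the first term of (11) with $\xi=r$, and to the terms of the first sum with $\xi=\Xi$. For the terms of the second sum, apply it with $\xi=\Xi$ and $U=S^c\setminus k$, and then use (13). This proves (15).

Let $\rho,a\sim\nu$ be independent. By (15),

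$$\langle v_S,v_{S'}\rangle=\mathbb E\Big\langle(\phi_a^*\phi_\rho)^{\otimes S\cap S'}(\phi_a^*)^{\otimes S'\setminus S}G_S(\rho),\ (\phi_\rho^*)^{\otimes S\setminus S'}G_{S'}(a)\Big\rangle .$$

Its modulus is at most

$$\tfrac12\,\mathbb E\Big[(1+\lambda)^M\Big(\big|(\phi_a^*)^{\otimes S'\setminus S}G_S(\rho)\big|^2+\big|(\phi_\rho^*)^{\otimes S\setminus S'}G_{S'}(a)\big|^2\Big)\Big].$$

In the first summand, fix $\rho$ and average over $a$. The set $S'\setminus S$ is a nonempty subset of $S^c$, so (14) and (7) bound this average by $Cn^{-1}\langle G_S,F_{S^c}G_S\rangle$. The second summand is symmetric. The lemma now follows from (15). ∎

*Proof of Proposition 2.* For nonempty $U$ put $X_U=\sum_{S\supseteq U}v_S$. We show by induction on $|U|$ that $|X_U|\le C\sqrt{\mathcal R/n}$. For singletons this is (12).

Otherwise pick distinct $i,k\in U$. The difference $X_{U\setminus i}-X_U$ is a sum of vectors $v_S$ with $k\in S$ and $i\notin S$. The difference $X_{U\setminus k}-X_U$ is a sum of vectors $v_{S'}$ with $i\in S'$ and $k\notin S'$. Lemma 6 applies to each such pair, so

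$$\langle X_U-X_{U\setminus i},\,X_U-X_{U\setminus k}\rangle\le C\mathcal R/n .$$

The identity $|x-\frac{y+z}2|^2=\langle x-y,x-z\rangle+|\frac{y-z}2|^2$ then gives

$$|X_U|\le|X_{U\setminus i}|+|X_{U\setminus k}|+C\sqrt{\mathcal R/n},$$

which completes the induction. In particular $|v_{[M]}|\le C\sqrt{\mathcal R/n}$.

By Hölder's inequality with exponents $4,2,4$ and the bound $\operatorname{tr}\sigma\le5$, every $X\in\mathcal H^{\otimes M}$ satisfies $\|X\|_1\le(5Q)^{M/2}|X|$. Also $\mathbb E\|\delta\|_1\le\sqrt{\mathcal R/T}$. Pairing $v_{[M]}$ with $O$ and using (10),

$$\mathcal R-M\sqrt{\mathcal R/T}\le\operatorname{tr}(Ov_{[M]})\le C\sqrt{Q^M\mathcal R/n}.$$

Since $n=QT$, this gives $\mathcal R\le CQ^{M-1}/T$. ∎

## C The proof of the lower bound in Theorem 2

Estimating the bias of a coin is a special case of (1), so $N_M\ge c\epsilon^{-2}$. For a small constant $c_2$ put

$$k=\lfloor c_2d^{1-1/M}\epsilon^{-2/M}\rfloor .$$

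If $\epsilon<d^{-1/2}$ or $k=0$, the coin bound already proves the claim. We may therefore assume $1\le k\le d/2$, and it suffices to show that $N_M\ge ck/\ln d$.

Let $\Pi_1,\dots,\Pi_d$ be independent Haar-random projectors of rank $k$, and put

$$\rho_0=\mathbb I/d,\qquad\rho_i=\tfrac12(\Pi_i/k+\mathbb I/d),\qquad t_i(u)=(d/k)\langle u|\Pi_i|u\rangle .$$

**Single copies reveal little.** For fixed $u$, the variable $\sqrt{t_i(u)}$ is distributed as a $\sqrt{d/k}$-Lipschitz function of a uniform unit vector, and its second moment is one. Concentration on the sphere [17, Section 5.1] gives $\mathbb E\exp\big(ck(\sqrt{t_i(u)}-1)^2\big)\le2$.

Use independence over $i$ and a union bound over a $1/d$-net of size $(3d)^{2d}$. Passing to a nearest net point changes each $\sqrt{t_i}$ by at most $(dk)^{-1/2}$. So, with probability at least $0.99$,

$$\sup_{\|u\|=1}\frac1d\sum_{i=1}^d\big(\sqrt{t_i(u)}-1\big)^2\le\frac{C\ln d}{k}. \tag{16}$$

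Every POVM can be refined to one with rank-one elements. For an outcome in direction $u$, the likelihood ratio of $\rho_i$ to $\rho_0$ is $y=(1+t_i(u))/2$. The relative entropy of the outcome law under $\rho_0$ with respect to that under $\rho_i$ is the $\rho_0$-average of

$$y-1-\ln y\le(y-1)^2/y\le\big(\sqrt{t_i(u)}-1\big)^2.$$

Let $\mathbb P_i$ be the law of the transcript of an adaptive $N$-copy protocol on $\rho_i$. If (16) holds, the chain rule gives

$$\frac1d\sum_{i=1}^d\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{CN\ln d}k. \tag{17}$$

**One observable separates many of the states.** Let $s_1,\dots,s_d$ be independent uniform signs, and put $P_i=\Pi_i^{\otimes M}$, $R=k^M$ and $Z=\sum_is_iP_i$. For a fixed unit vector $u$,

$$\mathbb E\langle u|\Pi_1|u\rangle^M=\prod_{j=0}^{M-1}\frac{k+j}{d+j}\le M!\,(k/d)^M.$$

Minkowski's inequality then gives $\mathbb E\operatorname{tr}P_1P_2\le R\,M!\,(k/d)^M$. Since $\operatorname{tr}[(P_1P_2)^2]\le\operatorname{tr}P_1P_2$, we obtain

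$$\mathbb E\operatorname{tr}Z^2=dR,\qquad\mathbb E\operatorname{tr}Z^4\le dR\,b^2/4,\qquad b^2:=4\big(1+3M!\,d(k/d)^M\big).$$

Let $\chi$ clip a real number to $[-1,1]$, and set $O_0=\chi(Z/b)$. From $y\chi(y)\ge y^2-y^4$ and symmetry in $i$,

$$\mathbb E[s_i\operatorname{tr}O_0P_i]/R\ge3/(4b).$$

Put $\Delta_i=\operatorname{tr}O_0(P_i/R-\mathbb I/d^M)$. Let $\Delta_i^\pm$ be its values when $s_i$ is set to $\pm1$, and let $\theta_i=(\Delta_i^+-\Delta_i^-)/2$. A 1-Lipschitz real function is 1-Lipschitz on Hermitian matrices in Frobenius norm. Flipping $s_i$ therefore changes $O_0$ by at most $2\sqrt R/b$ in that norm. Hence

$$\theta_i\le\frac1b,\qquad\mathbb E\theta_i=\mathbb E[s_i\Delta_i]\ge\frac3{4b}-\frac{(k/d)^{M/2}}b\ge\frac1{4b}.$$

It follows that $\Pr(\theta_i\ge1/(8b))\ge1/8$. As $\Delta_i^\pm$ are independent of $s_i$, we get $\Pr(|\Delta_i|\ge1/(8b))\ge1/16$. So with probability at least $1/32$, at least $d/32$ indices satisfy $|\Delta_i|\ge1/(8b)$. Fix projectors and signs for which this and (16) both hold.

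The map $\mathcal L(X)=2X-\operatorname{tr}(X)\mathbb I/d$ is self-adjoint and has completely bounded norm at most $3$. It fixes $\rho_0$ and sends $\rho_i$ to $\Pi_i/k$. Thus $O=3^{-M}\mathcal L^{\otimes M}(O_0)$ satisfies $\|O\|\le1$ and

$$f_O(\rho_i)-f_O(\rho_0)=3^{-M}\Delta_i .$$

By the choice of $k$, we have $b\epsilon\le2(\epsilon^2+3M!\,c_2^M)^{1/2}$. This is less than $3^{-M}/16$ when $c_2$ and $\epsilon_M$ are small enough. Then $|f_O(\rho_i)-f_O(\rho_0)|>2\epsilon$ for at least $d/32$ indices.

For each of these indices, a successful protocol makes the total variation distance between $\mathbb P_0$ and $\mathbb P_i$ at least $1/3$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge2/9$, and (17) yields $N\ge ck/\ln d$. ∎
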